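# Price Selection by Packet Drops in Running-Sum Distributed Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—When generation limits bind, the optimal dispatch of distributed energy resources (DERs) can be supported by a whole interval of prices. This paper asks which of them is found by the running-sum algorithm of Wu, Yang, Wu, Kalsi and Johansson. We assume independent packet drops, step sizes proportional to $t^{-\theta}$ with $1/2<\theta\le1$, and local demands within the generation limits that make each agent a net seller or buyer. On regular bidirectional networks of degree at least two and maximal edge connectivity, with a single worst receiver, there is a transition at an explicit drop probability. Below it, the price has a random limit whose support is the whole interval. At and above it, the limit is the endpoint most favorable to the worst receiver. A sufficient condition for this selection is given for every strongly connected digraph. On complete graphs with equal drop probabilities above the threshold, quadratic costs, and local demands at the generation limits, the price follows a deterministic curve that is periodic in $\log t$. This curve can be nonconstant, which disproves the published price-convergence theorem for every $\theta\in(1/2,1)$.**

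***Index Terms*—Distributed algorithms; Dual degeneracy; Economic dispatch; Packet drops; Price selection.**

## I. Introduction

Distributed dispatch algorithms coordinate DERs through a common incremental cost, which can also serve as the price at which energy is traded. Strictly convex costs make the optimal dispatch unique, but not the price. If cheap units run at capacity while expensive units stay at their minimum, every price between the two groups clears the market. This occurs at special demand levels, and its consequences for settlement and manipulation are recognized in market design [5], [6]. A market operator resolves it by a rule. In a distributed system the algorithm makes the choice.

Wu et al. [1] combined push-sum [2], the gradient method [3] and running sums [4] to obtain a dispatch algorithm for lossy networks. Their main result states that the local prices, sampled when the push-sum weights are not small, converge almost surely to a *random* optimal price. We ask what that price is.

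The related results known to us do not address this question. The analyses in [7], [8] bound the number of consecutive losses. The method of [9] converges almost surely to some minimizer on random digraphs, but it is modified to keep the weights away from zero. For averaging, [10] bounds a logarithmic moment of the weights, and [11] expresses the rate of the running-sum protocol through Lyapunov exponents. The random limit studied in [12] is caused by lost mass, which running sums recover.

We show that packet drops act on the price even though no mass is lost. Under Assumptions 1–3 below, the contributions are as follows.

1. On any strongly connected digraph, an explicit condition forces the price to an endpoint of the optimal interval, whatever the initial values.
2. On a class of regular networks with one worst receiver, we find the exact drop probability at which the law of the limit changes from full support to a point mass.
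3. On complete graphs with equal drop probabilities above that threshold, we determine the asymptotic price path for a class of quadratic problems. It can oscillate forever, contrary to [1, Lemma 2 and Theorem 1].

Several ideas have precedents. Slow motion along a set of minimizers is known for stochastic gradient descent [13], [14], where it comes from small gradient noise. Here the gradients are exact and the motion comes from rare, long outages. A recent example of nonconvergence on a flat interval [15] uses step sizes that are not square summable, whereas ours are. We detect the oscillation by the standard Mellin method for harmonic sums [16]. That an inability to receive messages can be a bargaining advantage is an observation of Schelling [17].

Section II recalls the model, and Section III explains the mechanism on an example. Section IV contains the results and proofs. Section V applies them to particular networks, and Section VI concludes.

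## II. Preliminary

### A. Communication Network

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops. The link $i\to j$ has tail $i$ and head $j$. Put $a_i=1/(1+d_i^{\rm out})$, where $d_i^{\rm out}$ is the out-degree. Step $t$ leads from time $t$ to time $t+1$. Let $r_e(t)=1$ if link $e$ delivers in step $t$, and $r_e(t)=0$ otherwise.

**Assumption 1.** *The graph is strongly connected. The variables $r_e(t)$, $e\in\mathcal E$, $t\in\mathbb Z$, are independent, and $\mathbf P(r_e(t)=0)=q_e\in(0,1)$.*

A step is *loss-free* if all links deliver. An agent is *deaf* in a step if all its incoming links fail.

### B. Distributed Dispatch with Running Sums

The dispatch problem is

$$\min\sum_jC_j(x_j)\quad\text{subject to}\quad\sum_jx_j=D,\quad x_j\in X_j=[x_j^{\min},x_j^{\max}].$$

**Assumption 2.** *Each $C_j$ is strictly convex and continuously differentiable. The step size is $\gamma(t)=\gamma_0t^{-\theta}$, with $\gamma_0>0$ and $1/2<\theta\le1$.*

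The minimizer $x_j(\lambda)$ of $C_j(x)-\lambda x$ over $X_j$ is continuous and nondecreasing in $\lambda$. Split the demand as $D=\sum_jD_j$, and put $g_j(\lambda)=x_j(\lambda)-D_j$.

We use the buffer form of the algorithm [1, Section IV-C], [4]. The buffer of a link holds the difference between the running sum sent and the one last received. Let $M(t)$ be the following column stochastic map on vectors indexed by agents and links. Each agent $i$ keeps the fraction $a_i$ of its content and adds the same amount to each outgoing buffer. Every link with $r_e(t)=1$ then empties its buffer into its head. The algorithm is

$$\begin{aligned}
\tilde w(t+1)&=M(t)\tilde v(t),&\tilde y(t+1)&=M(t)\tilde y(t),&&t\ge0,\\
\lambda_j(t)&=w_j(t)/y_j(t),&v_j(t)&=w_j(t)-\gamma(t)g_j(\lambda_j(t)),&&t\ge1.
\end{aligned}\tag{1}$$

Here $w_j,y_j,v_j$ are the agent coordinates, and $\tilde v=\tilde w$ on buffers. Initially the buffers are empty, $y_j(0)=1$, and $v_j(0)$ is an arbitrary fixed number.

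We call $z(t)=\mathbf 1^\top\tilde w(t)/N$ the *price*. The results of [1] concern $\lambda_j(t)$ along $\mathcal T_j=\{t:y_j(t)\ge N^{-N}\}$. We show after Lemma 1 that this subsequence almost surely (a.s.) has the same limit points as $z(t)$.

## III. Motivating Example and Problem Statement

**Example 1.** Let $N\ge3$ and $0<\kappa<1$. Take $X_j=[0,S_j]$, with $S_1=2N-3$, $S_2=N-1$ and $S_3=\dots=S_N=1$. Let $D_1=0$, let $D_j=S_j$ for $j\ge2$, and put

$$C_1(x)=(1-\kappa)x+\frac{\kappa x^2}{2S_1},\qquad C_j(x)=2x+\frac{\kappa x^2}{2S_j}\quad(j\ge2).$$

At the optimum, agent 1 supplies all the others, and every price in $[1,2]$ clears the market. Agent 1 prefers the price 2, and the others prefer 1.

While all local prices lie in $[1,2]$, supply equals demand and $z(t)$ does not move. However, if agent $j$ is deaf in step $t$, then

$$y_j(t+1)=a_jy_j(t),\qquad\lambda_j(t+1)=\lambda_j(t)-\frac{\gamma(t)}{y_j(t)}g_j(\lambda_j(t)).\tag{2}$$

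Its effective step size therefore grows geometrically during an outage. After a number of deaf steps of order $\log t$, agent 1 has lowered its local price below 1 and cuts its output. The shortage raises $z$. Outages of the other agents lower $z$ in the same way.

We study the accumulated effect of these events in the following setting.

**Assumption 3.** *The set $\{\lambda:\sum_jx_j(\lambda)=D\}$ is a bounded interval $[\ell,u]$ with $\ell<u$. Moreover, $D_j\in X_j$ and $D_j\ne x_j^*$ for all $j$, where $x^*$ is the optimal dispatch.*

Each $x_j(\cdot)$ is constant on $[\ell,u]$, so $x_j^*$ is an endpoint of $X_j$. Put $g_j^*=x_j^*-D_j$. Call $j$ a *seller* if $g_j^*>0$, in which case $x_j^*=x_j^{\max}$. Otherwise call it a *buyer*, in which case $x_j^*=x_j^{\min}$. Both types occur because $\sum_jg_j^*=0$. With $h_j(\lambda)=x_j^*-x_j(\lambda)$,

$$z(t+1)=z(t)+\frac{\gamma(t)}N\sum_jh_j(\lambda_j(t)).\tag{3}$$

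Every agent has $h_j(\lambda)\ge0$ for $\lambda\le u$, and sellers have $h_j\ge0$ everywhere. Both $|g_j|$ and $|h_j|$ are at most $B=\max_j(x_j^{\max}-x_j^{\min})$. Changing the signs of prices and outputs exchanges sellers with buyers, so we prove only one of each pair of symmetric statements.

## IV. Main Results

### A. Network Exponents

Define

$$\alpha_j=\frac{\sum_{e\text{ into }j}\log(1/q_e)}{\log(1+d_j^{\rm out})}.$$

An outage that multiplies $y_j$ by $\gamma$ has probability of order $\gamma^{\alpha_j}$.

A weight can also become small through failures elsewhere. To account for this, call a nonempty subgraph $H$ of $\mathcal G$ a *region*. Let $\partial H$ be the set of links that are not in $H$ but have their head in $H$. By strong connectivity, $\partial H\ne\emptyset$ unless $H=\mathcal G$. For vectors $\pi$ indexed by the agents of $H$, put $(P_H\pi)_i=a_i(\pi_i+\sum_{(i\to k)\in H}\pi_k)$. Let

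$$q(H)=\prod_{e\in\partial H}q_e,\qquad\rho(H)=\sup\{\rho:P_H\pi\ge\rho\pi\text{ for some strictly positive }\pi\}.$$

If $d_i^H$ is the out-degree within $H$, the choice $\pi=\mathbf 1$ gives

$$1\ge\rho(H)\ge\min_{i\in H}a_i(1+d_i^H).\tag{4}$$

For $H\ne\mathcal G$ put $\beta(H)=\log q(H)/\log\rho(H)$, read as $\infty$ if $\rho(H)=1$. A region is *$k$-rooted* if it contains $k$ and each of its agents can reach $k$ within it. Define

$$\beta_k=\min\{\beta(H):H\ne\mathcal G\text{ is }k\text{-rooted}\}.$$

Then $0<\beta_k\le\alpha_k$.

### B. Selection Results

Assumptions 1–3 hold throughout, and the initial values are arbitrary.

**Theorem 1 (General Networks).** *The following hold a.s.*

*(a) All limit points of $z(t)$ lie in $[\ell,u]$, and $z(t)$ is bounded.*

*(b) If $\theta(1+\beta_k)>1$ for all $k$, then $z(t)$ converges. This always applies when $\theta=1$.*

*(c) If a seller $j$ satisfies $\theta(1+\alpha_j)\le1$ and $\alpha_j<\beta_k$ for every buyer $k$, then $z(t)\to u$. With sellers and buyers exchanged, $z(t)\to\ell$.*

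Call a network *well connected of degree $d\ge2$* if every link has a reverse link, every agent has $d$ neighbors, and at least $d$ links enter every nonempty proper set of agents. Connected vertex-transitive graphs of degree at least two have this property [18, Lemma 3.3.3]. Examples are rings, tori, hypercubes and complete graphs. Put

$$q_c=(1+d)^{-(1-\theta)/(\theta d)}.$$

**Theorem 2 (Exact Transition).** *Let the network be well connected of degree $d$, and let $q=\max_eq_e$.*

*(a) If $q<q_c$, then $z(t)$ converges a.s., and the law of its limit has support $[\ell,u]$.*

*(b) Suppose that $q\ge q_c$ and that the links with $q_e=q$ are exactly the links into one agent $j$. Then a.s. $z(t)\to u$ if $j$ is a seller, and $z(t)\to\ell$ if $j$ is a buyer.*

Neither the size of $j$'s trade nor the number of its opponents matters in (b). The next theorem treats a tie.

**Theorem 3 (Equal Drop Probabilities).** *Let the graph be complete, with $N\ge3$ and $q_e=q\ge q_c$ for all $e$, where $d=N-1$. Let the costs be quadratic, with $D_j=x_j^{\min}$ for sellers and $D_j=x_j^{\max}$ for buyers. There is a deterministic continuous function $\zeta:(0,\infty)\to[\ell,u]$, defined through (9) below, with $\zeta(N\gamma)=\zeta(\gamma)$ and the following properties.*

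*(a) If $q>q_c$, then $z(t)-\zeta(\gamma(t))\to0$ a.s.*

*(b) If $\zeta$ is nonconstant, then a.s. $z(t)$ does not converge.*

*(c) In Example 1, $\zeta$ is nonconstant for all sufficiently small $\kappa$, depending on $N$ and $q$.*

**Remark 1.** For every $\theta\in(1/2,1)$ we have $q_c<1$, and the instances in Theorem 3(c) satisfy all assumptions of [1]. Thus the price convergence asserted in [1, Lemma 2 and Theorem 1] fails. The proof there sums over all times an error estimate that was established only at the sampled times. The assertion about generation survives in our setting, since Theorem 1(a) gives $x_j(\lambda_j(t))\to x_j^*$ along $\mathcal T_j$.

### C. Proof of Theorem 1

We need three lemmas, which are proved in the appendices. The letter $c$ denotes positive constants.

**Lemma 1.** *Put $\Delta(t)=\|\tilde w(t)-z(t)\tilde y(t)\|_1$.*

*(a) We have $\Delta(t+1)\le\Delta(t)+2NB\gamma(t)$. After $N$ consecutive loss-free steps, $y_j\ge N^{-N}$ for all $j$.*

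*(b) There are a constant $K$ and, for all large $t$, an event $\mathcal A_t$ of probability at least $1-t^{-2}$ on which $\Delta(t)\le K\gamma(t)\log t$. The event depends only on the last $O(\log t)$ steps, and implies that these contain $N$ consecutive loss-free steps. It persists when drops are replaced by deliveries.*

By the Borel–Cantelli lemma, a.s. for all large $t$,

$$|\lambda_j(t)-z(t)|\le K\gamma(t)\log t\,/\,y_j(t).\tag{5}$$

The gaps in $\mathcal T_j$ are $O(\log t)$, so $z$ changes by $o(1)$ across each gap. This proves the claim at the end of Section II.

Put $\varepsilon(t)=\gamma(t)\log^2t$, which is eventually decreasing. Call $j$ *starved* at time $t$ if $y_j(t)\le\varepsilon(t)$. By (5), an agent that is not starved has $|\lambda_j(t)-z(t)|\le K/\log t$.

A stationary process $U(t)=f(r(t-1),r(t-2),\dots)$ is *local* if, for each $m$, it agrees with a fixed function of $r(t-1),\dots,r(t-m)$ outside an event of probability $O(e^{-cm})$.

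**Lemma 2.** *For $0<s<\beta_k$, there is a positive local process $\hat y_k(t)\le y_k(t)$ with $\mathbf E\,\hat y_k(0)^{-s}<\infty$.*

Given $\alpha\in[0,1)$ and a time $T$, write

$$\gamma=\gamma(T),\qquad L=\lceil\gamma^{-(1+\alpha)/2}\rceil,\qquad W_T=\{T,\dots,T+L-1\}.$$

Then $L\gamma\to0$, while $L\gamma^\alpha$ grows as a power of $T$. Uniformly on $W_T$, we have $\gamma(t)/\gamma\to1$ and $z(t)-z(T)\to0$.

**Lemma 3.** *Let $U$ be local, and let $\psi_T$ be $[0,1]$-valued functions with $\mathbf E\psi_T(U(0))=O(\gamma^\alpha)$. Then a.s.*

$$\sum_{t\in W_T}\psi_T(U(t))=L\,\mathbf E\psi_T(U(0))+o(L\gamma^\alpha).$$

We also use a pathwise observation. Suppose that, for all $T\in[T_1,T_2]$,

$$z(T)\le p\ \Longrightarrow\ z(T+L)-z(T)\ge cL\gamma^{1+\alpha}.\tag{6}$$

Cover $[T_1,T_2]$ by consecutive windows. A window starting at or below $p$ gains the amount in (6), and any other window ends above $p-o(1)$. By induction,

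$$z(T_2)\ge\min\Big\{p,\ z(T_1)+c\sum_{t=T_1}^{T_2-1}\gamma(t)^{1+\alpha}\Big\}-o(1),\tag{7}$$

where the error vanishes as $T_1\to\infty$, uniformly in $T_2$.

*Part (a).* Take $\alpha=0$ and $p<\ell$. By Lemmas 2 and 3, only $o(L)$ times in $W_T$ have a starved agent. If $z(T)\le p$, then at every other time in $W_T$ all local prices are below $(p+\ell)/2$. At those times the sum in (3) is at least $\sum_jh_j((p+\ell)/2)>0$. Hence (6) holds for large $T$, and (7) gives $\liminf z(t)\ge p$. Let $p\uparrow\ell$ and use symmetry.

*Part (b).* Choose $0<s<\min_k\beta_k$ with $\theta(1+s)>1$. By Lemma 2 and Markov's inequality,

$$\mathbf E\sum_{t\ge T}\gamma(t)\mathbf 1\{\text{some agent is starved at }t\}=O\Big(\sum_{t\ge T}\gamma(t)\varepsilon(t)^s\Big)\to0.\tag{8}$$

Let $J\subset(\ell,u)$ be a compact interval. For large $t$, if $z(t)\in J$ and no agent is starved, then all $h_j(\lambda_j(t))$ vanish. So the total movement of $z$ from points of $J$ is finite. Since the increments of $z$ tend to zero, it crosses $J$ only finitely often. Together with (a), this gives convergence.

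*Part (c).* Take $\alpha=\alpha_j$, which is less than 1 because $\theta>1/2$. Fix $p<u$ and suppose that $z(T)\le p$.

For large $T$, a negative term in (3) during $W_T$ must come from a starved buyer $k$. Apply Lemma 2 with $\alpha<s<\beta_k$. Then $\mathbf P(\hat y_k\le\varepsilon(T))=o(\gamma^\alpha)$, so by Lemma 3 the negative terms total $o(L\gamma^{1+\alpha})$.

To find positive terms, fix $R>0$ such that $u-Rg_j^*/(4N)<C_j'(x_j^{\min})$. Let $n$ be the least integer with $\gamma a_j^{1-n}\ge R$. Consider the pattern of $N$ loss-free steps ending at time $\tau\in W_T$, followed by $n$ steps in which $j$ is deaf. Its probability is a constant times $a_j^{\alpha n}$, which is of order $\gamma^\alpha$.

At time $\tau$ we have $N^{-N}\le y_j\le N$, and hence $\lambda_j\le u$ by (5). Suppose that $g_j(\lambda_j(t))\ge g_j^*/2$ throughout $[\tau,\tau+n]$. Then (2) gives

$$\lambda_j(\tau+n)\le u-\frac{\gamma/2}{Na_j^{n-1}}\cdot\frac{g_j^*}2<C_j'(x_j^{\min}).$$

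At such a price $g_j=x_j^{\min}-D_j\le0$, a contradiction. Thus $h_j(\lambda_j(t))>g_j^*/2$ at some time in $[\tau,\tau+n]$.

These intervals are disjoint for distinct occurrences of the pattern. Apply Lemma 3 to the local process that records the length of $j$'s current outage and whether the $N$ preceding steps were loss-free. It shows that at least $cL\gamma^\alpha$ of the intervals lie in $W_T$. Hence (6) holds for large $T$. Since $\sum_t\gamma(t)^{1+\alpha}=\infty$, (7) gives $\liminf z(t)\ge p$. Let $p\uparrow u$ and use (a). ∎

### D. Proof of Theorem 2

Put $a=1/(1+d)$ and $\alpha=d\log(1/q)/\log(1+d)$. Then $q\ge q_c$ is equivalent to $\theta(1+\alpha)\le1$.

**Lemma 4.** *In a well-connected network, $\beta(H)\ge\alpha$ for every region $H\ne\mathcal G$. Equality requires that $\partial H$ consist of exactly $d$ links, all with drop probability $q$, and that some agent of $H$ have no outgoing link in $H$.*

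*Proof.* Let $n=|\partial H|$, so that $q(H)\le q^n$. If $n\ge d$, the claims follow from (4), which gives $\rho(H)\ge a$ always and $\rho(H)\ge2a$ when all $d_i^H\ge1$. If $n<d$, then $H$ contains every agent and lacks only $n$ links. By (4) and strict convexity of $x\mapsto a^{x/d}$, we get $\rho(H)\ge1-na>a^{n/d}$. Hence $\beta(H)>\alpha$. ∎

*Part (b).* Here $\alpha_j=\alpha$. Suppose that $k\ne j$ and that a $k$-rooted region has $\beta(H)=\alpha$. By Lemma 4, $\partial H$ is the set of links into $j$. Also $k$ has no outgoing link in $H$, since all other agents of $H$ have one.

Choose a neighbor $i\ne j$ of $k$. The link $i\to k$ is not in $\partial H$, so it lies in $H$, and so does $i$. For the same reason $k\to i$ lies in $H$, a contradiction. Thus $\beta_k>\alpha_j$ for all $k\ne j$, and Theorem 1(c) applies.

*Part (a).* Convergence follows from Lemma 4 and Theorem 1(b). To identify the support, fix $p$ and $\delta>0$ with $[p-3\delta,p+3\delta]\subset(\ell,u)$.

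We first construct a drop sequence that steers $z$ to $p$. Start with a long loss-free stretch and then repeat the following cycle. At the current time $t$, choose a seller $i$ if $z(t)\le p$, and a buyer $i$ otherwise. Drop only the links into $i$ for $n$ steps, with $n$ as in the proof of Theorem 1(c), so that $a^n$ is of order $\gamma(t)$. Then run $\lceil2\log^2t\rceil$ loss-free steps.

By Lemma 1, $\Delta=O(\gamma(t)\log^2t)$ throughout the cycle. Each agent other than $i$ has a neighbor other than $i$. So the least weight among these agents is multiplied by at least $2a$ in each of the $n$ steps. It loses at most a constant factor in the next $N$ steps, and is at least $N^{-N}$ afterwards. It therefore stays above $c2^n\gamma(t)$. Since $2^n$ grows as a power of $t$, the local prices of these agents remain within $o(1)$ of $z$.

If $i$ is a seller, no term of (3) is then negative, and $h_i>g_i^*/2$ at least once, as before. The case of a buyer is symmetric. Each cycle thus moves $z$ in the direction of $p$ by at least $c\gamma(t)$ and at most $O(\gamma(t)\log^2t)$. Since $\sum_t\gamma(t)/\log^2t=\infty$, we have $z(t)\to p$ along this sequence.

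Now condition on the first $T$ steps following this sequence, where $T$ is the end of a late cycle and $|z(T)-p|<\delta$. This event has positive probability. Its last $\log^2T$ steps are loss-free, so each $\mathcal A_t$ with $t\ge T$ still has probability at least $1-t^{-2}$. Also $\tilde y(T)\ge N^{-N}\tilde y(0)$, so (8) holds conditionally, with a constant independent of $T$.

For large $T$, with conditional probability at least $1/2$, all these $\mathcal A_t$ occur and the random sum in (8) is below $\delta/B$. Induction in (3) then gives $|z(t)-p|<2\delta$ for all $t\ge T$. Hence $p$ is in the support of the limit. ∎

### E. Proof of Theorem 3

Here $\alpha=(N-1)\log_N(1/q)<1$, and each agent is deaf with probability $Q=N^{-\alpha}$.

Two consecutive loss-free steps reset $\tilde y$ to $\tilde y(0)$. So the weights have a stationary local version, which agrees with the actual weights after the first reset. We use that version below.

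For a given agent $j$, let $A(t)$ be the number of consecutive deaf steps just before $t$, and put $Y(t)=y_j(t-A(t))$. Then $y_j=N^{-A}Y$. By independence of the steps, $A$ is independent of $Y$, and $\mathbf P(A=n)=(1-Q)Q^n$. The law of $Y$ depends only on $N$ and $q$.

**Lemma 5.** *The law of $Y$ is purely atomic, the atoms of $\log_NY$ are dense modulo 1, and $\mathbf EY^{-s}<\infty$ for some $s>\alpha$.*

The proof is in Appendix A. We proceed in four steps.

*Step 1: The function $\zeta$.* For $p\in(\ell,u)$ and $\eta>0$, define $\Phi_j(p,\eta)$ by

$$\Phi_j(p,\eta)=p-\frac{\eta g_j^*}{N-1}\ \text{ for small }\eta,\qquad\Phi_j(p,N\eta)=\Phi_j(p,\eta)-\eta g_j(\Phi_j(p,\eta)).$$

The two rules agree because $g_j=g_j^*$ near $p$. They describe an outage that starts at price $p$ and has reached the effective step size $\eta$. Put $\varphi_j=h_j\circ\Phi_j$. This function is continuous and vanishes for small $\eta$, locally uniformly in $p$. Define

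$$F(p,\gamma)=\frac{1-Q}N\sum_j\sum_{n\in\mathbb Z}(\gamma N^n)^{-\alpha}\,\mathbf E\,\varphi_j(p,\gamma N^n/Y).\tag{9}$$

By Lemma 5, the $n$th term is $O(\min\{(\gamma N^n)^{-\alpha},(\gamma N^n)^{s-\alpha}\})$. So $F$ is continuous, and $F(p,N\gamma)=F(p,\gamma)$. Discarding the terms with $n<0$ gives

$$\frac1N\sum_j\mathbf E\,\varphi_j(p,\gamma/y_j)=\gamma^\alpha\big(F(p,\gamma)+O(\gamma^{s-\alpha})\big).\tag{10}$$

We need the following monotonicity property.

(M) *After any sequence of maps $\lambda\mapsto\lambda-\eta g_j(\lambda)$ with $\eta>0$, the value of $h_j$ is nonincreasing in the starting price.*

For a seller, put $b=C_j'(x_j^{\min})$. Then $g_j$ vanishes below $b$ and is concave on $[b,\infty)$. Replacing a price by its maximum with $b$ changes no present or future output. The map $\lambda\mapsto\max\{b,\lambda-\eta g_j(\lambda)\}$ is convex on $[b,\infty)$ and minimal at $b$, hence nondecreasing. This proves (M), the case of a buyer being symmetric.

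Thus each $\varphi_j$ is nonincreasing in $p$. Let $p<p'$ and let $j$ be a seller. If $\eta g_j^*/(N-1)$ slightly exceeds $p-C_j'(x_j^{\max})$, then $\varphi_j(p,\eta)>0=\varphi_j(p',\eta)$. By Lemma 5, some $\gamma N^n/Y$ falls in this open interval of $\eta$ with positive probability. So $F(\cdot,\gamma)$ is strictly decreasing.

Define $\zeta(\gamma)$ as the unique point of $[\ell,u]$ with $F(\cdot,\gamma)>0$ to its left and $F(\cdot,\gamma)<0$ to its right. It inherits continuity and periodicity from $F$.

*Step 2: The drift.* Fix $p\in(\ell,u)$. We claim that a.s., as $T\to\infty$,

$$z(T)\le p\ \Longrightarrow\ z(T+L)-z(T)\ge L\gamma^{1+\alpha}\big(F(p,\gamma)-o(1)\big).\tag{11}$$

Fix $j$ and a large integer $R$. For $t\in W_T$ put $\eta=\gamma/y_j(t)$. Call $t$ *exceptional* if $\eta>R$, or if both $y_j(t)\le\varepsilon(T)$ and $Y(t)<\sqrt\gamma$. Since $\mathbf P(N^{-A}\le x)\le x^\alpha$, this has probability at most

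$$(\gamma/R)^\alpha\,\mathbf EY^{-\alpha}+\varepsilon(T)^\alpha\gamma^{(s-\alpha)/2}\,\mathbf EY^{-s}=\big(O(R^{-\alpha})+o(1)\big)\gamma^\alpha.\tag{12}$$

Choose $\eta_0>0$ with $4B\eta_0<\min\{p-\ell,u-p\}$. We show that, if $z(T)\le p$, then uniformly over nonexceptional times

$$h_j(\lambda_j(t))\ge\varphi_j(p,\eta)-o(1)\mathbf 1\{\eta>\eta_0\}.\tag{13}$$

If $y_j(t)>\varepsilon(T)$, then for large $T$ we have $\eta\le\eta_0$ and $\lambda_j(t)<u$. The right side of (13) is zero, and the left side is nonnegative.

Otherwise $Y\ge\sqrt\gamma$ and $\gamma/R\le y_j(t)\le\varepsilon(T)$. Hence $A\to\infty$ and $A=O(\log T)$, uniformly. By (5), the outage starts at a price of at most $p+\delta_T$, where $\delta_T\to0$. By (M), it suffices to prove (13) for the orbit that starts at $p+\delta_T$.

By (2), the $i$th last step of this orbit has size $(1+o(1))\eta N^{-i}$. If $\eta\le\eta_0$, the orbit stays in $(\ell,u)$, and both sides of (13) vanish. In general, fix $i_0$ with $RN^{-i_0}\le\eta_0$. The orbit stays in $(\ell,u)$ until time $t-i_0$, when it equals $\Phi_j(p,\eta N^{-i_0})+o(1)$. Since $g_j$ is Lipschitz, the remaining $i_0$ steps lead to $\Phi_j(p,\eta)+o(1)$. This proves (13).

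Apply Lemma 3 to the local process $(A,Y)$ with three functions: $|\varphi_j(p,\eta)|/B$, the indicator of $\eta>\eta_0$, and the indicator of an exceptional time. Each has mean $O(\gamma^\alpha)$, and $\varphi_j$ has a fixed sign. Summing (3) and using (10), (12) and (13) gives (11) with an extra error $O(R^{-\alpha})$. Letting $R\to\infty$ removes it.

*Step 3: Parts (a) and (b).* Work on the event of probability one where Theorem 1(a) holds, and where (11) and its symmetric counterpart hold for all rational $p$.

Let $t_n\to\infty$ be such that $z(t_n)\to z_*$ and $\gamma(t_n)N^{k_n}\to\gamma_*>0$ for some integers $k_n$. Suppose that $z_*<\zeta(\gamma_*)$, and choose a rational $p$ between them. Then $F(p,\gamma_*)>0$. By continuity and (11), there is $\delta>0$ such that (6) holds on $[t_n',t_n]$ for large $n$, where $t_n'=\lceil(1-\delta)t_n\rceil$. Since $z_*<p$, (7) yields

$$z(t_n)\ge z(t_n')+c\,t_n^{1-\theta(1+\alpha)}-o(1).\tag{14}$$

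If $q>q_c$, this contradicts boundedness of $z$. The case $z_*>\zeta(\gamma_*)$ is symmetric, and compactness gives (a).

If $q\ge q_c$ and $z$ converges, (14) is again impossible. Every $\gamma_*$ arises from some sequence $t_n$, because $\gamma(t+1)/\gamma(t)\to1$. So convergence forces $\zeta\equiv z_*$, which proves (b).

*Step 4: Part (c).* For $m\in\mathbb Z$ put $\sigma=\alpha+2\pi\mathrm im/\log N$. Unfolding the sum in (9) gives

$$\int_1^NF(p,\gamma)\gamma^{\alpha-\sigma}\frac{d\gamma}\gamma=\frac{1-Q}N\,\mathbf E[Y^{-\sigma}]\,G_\kappa(p,\sigma),\tag{15}$$

where $G_\kappa(p,\sigma)=\sum_j\int_0^\infty\varphi_j(p,\eta)\eta^{-\sigma-1}d\eta$. All integrals converge absolutely.

The numbers $\mathbf E[Y^{-\sigma}]$ are the Fourier coefficients of a nonzero, finite, purely atomic measure on the circle. Such a measure is not a multiple of Lebesgue measure. So we can fix $m\ne0$ with $\mathbf E[Y^{-\sigma}]\ne0$, independently of $\kappa$.

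In Example 1, put $b_1=p-1$, $b_j=2-p$ for $j\ge2$, and $\xi=\eta S_j/(N-1)$. Then $\varphi_j=0$ for $\xi\le b_j$. If $\kappa\le(N-1)b_j$, we claim that $|\varphi_j|=S_j$ for $\xi\ge b_j+\kappa$.

Indeed, the linear formula for $\Phi_j$ holds up to $\xi=Nb_j$, which covers $[b_j+\kappa,Nb_j]$. For $Nb_j<\xi<N(b_j+\kappa)$, the preceding price lies where $g_j$ has slope $S_j/\kappa$. The step size times this slope is at least $(N-1)b_j/\kappa\ge1$, so the step reaches the set $\{g_j=0\}$. The price never leaves that set, which covers all larger $\xi$.

Consequently, as $\kappa\to0$, locally uniformly in $p\in(1,2)$,

$$G_\kappa(p,\sigma)\to\frac{(N-1)^{-\sigma}}\sigma\left[\frac{S_1^{1+\sigma}}{(p-1)^\sigma}-\frac{(N-1)^{1+\sigma}+N-2}{(2-p)^\sigma}\right].\tag{16}$$

The same holds with $\alpha$ in place of $\sigma$. In that case the bracket is strictly decreasing and has a unique zero $p_0\in(1,2)$.

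Suppose that $\zeta\equiv p_\kappa$ along a sequence $\kappa\to0$. By (15) with $m=0$, $G_\kappa(\cdot,\alpha)$ is positive to the left of $p_\kappa$ and negative to its right. Hence $p_\kappa\to p_0$. For small $\kappa$ the point $p_\kappa$ is interior, so $F(p_\kappa,\cdot)\equiv0$ and $G_\kappa(p_\kappa,\sigma)=0$.

The bracket in (16) therefore vanishes at $p_0$ for both $\sigma$ and $\alpha$. Comparing absolute values,

$$\big|(N-1)^{1+\sigma}+N-2\big|=(N-1)^{1+\alpha}+N-2.$$

Equality in the triangle inequality requires $m\log_N(N-1)\in\mathbb Z$. This is impossible, because $N$ and $N-1\ge2$ are coprime. ∎

## V. Case Studies

The following cases are consequences of the theorems and involve no simulation.

### A. The Motivating Example Revisited

Take Example 1 on the complete graph with $N=3$ and $\theta=0.6$. Then $q_c=3^{-1/3}\approx0.693$.

| Drop probabilities | Almost sure behavior of the price |
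|---|---|
| All at most 0.69 | Random limit with support $[1,2]$ |
| 0.76 into agent 1, and 0.75 elsewhere | Converges to 2 |
| 0.76 into agent 3, and 0.75 elsewhere | Converges to 1 |
| All 0.75, with $\kappa$ small | Does not converge |

In the last case the asymptotic path repeats whenever $t$ is multiplied by $3^{5/3}\approx6.24$.

### B. A Directed Five-Bus Network

The links listed in [1, Section V-B] are $4\to1$, $1\to2$, $1\to3$, $2\to3$, $5\to3$, $5\to4$, $2\to5$ and $3\to5$. Give them a common drop probability $q$. Then $\alpha_1=\alpha_2=\log_3(1/q)$.

Let $H\neq\mathcal G$ be $k$-rooted with $k\in\{3,4,5\}$. If $|\partial H|\ge2$, then $\beta(H)\ge2\log_3(1/q)$. If $|\partial H|=1$, then (4) gives $\rho(H)\ge1/2$. For $k=5$ this uses the fact that $H$ contains one of the two link-disjoint cycles $5\to3\to5$ and $5\to4\to1\to2\to5$. Hence $\beta_k>\alpha_1$.

Consider any problem satisfying Assumptions 2 and 3 in which buses 1 and 2 are sellers. By Theorem 1(c), the price converges to $u$ once $q\ge3^{-(1-\theta)/\theta}$. For $\theta=0.6$ this bound is about 0.481.

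### C. Deliberate Packet Drops

Take a well-connected network with equal drop probabilities and $\theta<1$. Suppose that one agent discards incoming packets independently, at a sufficiently high rate below one. By Theorem 2(b), it obtains its preferred clearing price. It does so while using its true cost and following every update rule, and the sampled dispatch still converges to the optimum.

## VI. Conclusions

Running sums recover all lost mass, but they do not make packet drops neutral when the clearing price is not unique. On well-connected networks, a single worst receiver obtains its preferred price almost surely exactly when its drop probability is at least $q_c$. Ties can prevent convergence under square-summable step sizes. Among the step sizes $\gamma_0t^{-\theta}$ considered here, only $\theta=1$ guarantees price convergence on every network. Ties on general digraphs, and the cases left between the two conditions of Theorem 1, remain open.

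## Appendix A: Proofs of Lemmas 2 and 5

*Proof of Lemma 2.* Fix $t$ and put $f^{(n)}=(M(t-1)\cdots M(t-n))^\top\mathbf e_k$, so that $y_k(t)=\sum_{i\in\mathcal V}f_i^{(t)}$. The passage from $f^{(n)}$ to $f^{(n+1)}$ has two stages. First, each delivering link copies the value at its head, and the other links keep their values. Then each agent $i$ adds the values of its outgoing links to its own and multiplies by $a_i$.

Let $H_0$ consist of $k$ alone. Obtain $H_{n+1}$ from $H_n$ by adding the delivering links of $\partial H_n$ and their tails. This is an increasing Markov chain of $k$-rooted regions. It remains at $H\ne\mathcal G$ with probability $q(H)<1$, and is absorbed at $\mathcal G$ after at most $|\mathcal E|$ changes.

For each such $H\ne\mathcal G$, choose $\pi^H>0$ and $0<\rho_H\le1$ with $P_H\pi^H\ge\rho_H\pi^H$ and $q(H)<\rho_H^s$. This is possible because $s<\beta(H)$. For $\mathcal G$, take $\pi=\mathbf 1$ and $\rho_{\mathcal G}=1$. Extend $\pi^H$ to each link of $H$ by its value at the head.

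Let $\mu_n$ be the minimum of $f^{(n)}/\pi^{H_n}$ over the agents and links of $H_n$. If $H_{n+1}=H_n$, the two-stage rule gives $\mu_{n+1}\ge\rho_{H_n}\mu_n$. At a change, the least value of $f$ on the region falls by a factor of at most $N$, so $\mu_{n+1}\ge c\mu_n$. Therefore

$$y_k(t)\ge c\prod_{n\ge0}\rho_{H_n}=:\hat y_k(t).$$

Given the list of regions visited, the holding times are independent and geometric, with continuation probabilities $q(H)$. There are finitely many lists, and $q(H)\rho_H^{-s}<1$. Hence $\mathbf E\hat y_k^{-s}<\infty$. The absorption time has an exponential tail, so $\hat y_k$ is local. ∎

*Proof of Lemma 5.* The value of $Y$ is determined by the finite drop pattern since the last reset, so its law is purely atomic. After a reset, drop exactly the links into and out of one agent other than $j$ for $n$ steps. This gives the atom $Y=(1-1/N)^n$. Density follows because $\log_N(N-1)$ is irrational.

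After a delivery on $i\to j$, the new weight of $j$ is at least $(y_i+y_j)/N$. So it suffices to show that $\mathbf E(y_i+y_j)^{-s}<\infty$ for $i\ne j$ and some $s>\alpha$. Repeat the preceding proof from $\mathbf e_i+\mathbf e_j$, with $H_0$ consisting of the two agents and no links. Its bound applies to the stationary weights, since these can be started at any earlier reset.

By Lemma 4, $\beta(H)>\alpha$ unless $|\partial H|=N-1$ and some agent $k$ of $H$ has no outgoing link in $H$. If such a region has $m\ge2$ agents, then $m(N-m)+m-1\le N-1$, which forces $m=N$. So the region is $\mathcal G$ without the outgoing links of $k$.

Whenever the chain would enter this region, delete $k$ and its incoming links as well. This only discards lower bounds on some nonnegative coordinates, and leaves the complete graph on $N-1\ge2$ agents. From then on, every agent of the region has an outgoing link in it, so no further deletion is needed.

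The modified chain has a bounded number of changes, and all its transient regions satisfy $\beta(H)>\alpha$. Choose $s>\alpha$ below these finitely many values and conclude as before. ∎

## Appendix B: Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* We use the standard perturbed push-sum argument, as in [1], [3]. The vector $\chi(t)=\tilde w(t)-z(t)\tilde y(t)$ has zero sum and satisfies $\chi(t+1)=M(t)(\chi(t)+\nu(t))$, where

$$\nu(t)=\tilde v(t)-\tilde w(t)+(z(t)-z(t+1))\tilde y(t).$$

The vector $\nu(t)$ has zero sum and $\|\nu(t)\|_1\le2NB\gamma(t)$. In a product of $N$ loss-free matrices, every entry of every agent row is at least $N^{-N}$, by strong connectivity. These facts give (a). They also show that such a product contracts zero-sum vectors in $\ell_1$ by the factor $1-N^{-N}$.

Let $m=\lceil K_0\log t\rceil$. Let $\mathcal A_t$ be the event that the last $m$ steps contain at least $3N^N\log t$ disjoint runs of $N$ loss-free steps. For large $K_0$, the Chernoff bound gives $\mathbf P(\mathcal A_t)\ge1-t^{-2}$. On $\mathcal A_t$,

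$$\Delta(t)\le t^{-3}\Delta(t-m)+2NBm\,\gamma(t-m).$$

Since $\Delta(t-m)=O(t)$ by (a), this proves (b). ∎

*Proof of Lemma 3.* Put $m=\lceil\log^2T\rceil$, and replace $U(t)$ by its approximation based on $m$ steps. The probability that this changes any term is $O(Le^{-cm})$, which is summable in $T$. The mean of each term changes by $o(\gamma^\alpha)$.

Split $W_T$ into residue classes modulo $m$. Within a class, the terms are independent, lie in $[0,1]$, and have total variance $O(L\gamma^\alpha/m)$. By Bernstein's inequality, for fixed $\delta>0$, the probability that some class sum deviates from its mean by more than $\delta L\gamma^\alpha/m$ is at most $2m\exp(-c_\delta L\gamma^\alpha/m)$. This is summable because $L\gamma^\alpha$ grows as a power of $T$. The Borel–Cantelli lemma completes the proof. ∎
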